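# Unimodal Bandits on Products of Trees: A Phase Transition and the Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose arms have $d$ features, each ranging over an interval or a tree, and whose expected reward increases along every segment that ends at the optimal arm. The reward need not be concave or differentiable. We determine the exponential growth rate in $d$ of the minimax regret. Let $k$ be the maximal degree of each tree, and let $\gamma$ be the ratio of the smallest slope toward the optimum to the Lipschitz constant. There is a phase transition at $\gamma=1-2/k$. Above it, an efficient algorithm has regret $\mathrm{poly}(d)\sqrt T$, up to logarithmic factors. Below it, again up to logarithmic factors, the minimax regret is
$$\exp\Big(\tfrac d2\,\mathrm{kl}\big(\tfrac{1-\gamma}2,\tfrac1k\big)+o(d)\Big)\sqrt T,$$
and assuming concavity does not lower the exponent. The results extend to unequal degrees and to change-points.

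## 1. Introduction

Unimodality can make a very large set of arms easy to search. Yu & Mannor (2011) showed this on an interval, and on a tree, where their regret bound scales with the degree and the diameter. They closed by asking what happens in high dimension. Their own examples point to the natural setting: an arm is a vector of features, some numerical, such as a price, and some hierarchical, such as a keyphrase. We therefore let the arms form a product of $d$ trees. This includes the interval, the single tree and the cube $[0,1]^d$.

Our first contribution is to determine how the regret grows with $d$. Write $\theta=(1-\gamma)/2$. A feature of maximal degree $k_i\le1/\theta$ contributes nothing to the exponential rate. Any other feature multiplies the squared regret by $\exp(\mathrm{kl}(\theta,1/k_i))$. For trees of degree three, the regret is thus polynomial in $d$ if $\gamma>1/3$ and exponential if $\gamma<1/3$. The main work is the upper bound. It uses only monotonicity toward the optimum, yet it matches a lower bound proved with concave rewards.

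Our second contribution is an efficient algorithm for the polynomial phase. Our third is to show that the exponent is unchanged when the optimal arm moves at unknown change-points.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 treats the polynomial phase. Section 5 contains the main results and the construction of an informative arm. Section 6 turns this construction into a regret bound, with or without change-points. Section 7 lists open problems.

## 2. Related Works

Combes & Proutière (2014a) found the optimal asymptotic regret on graphs in which every suboptimal vertex has a better neighbor. They also treated the interval without knowledge of smoothness (Combes & Proutière, 2014b). In a product, the better-neighbor condition says that changing a single feature always suffices to improve. Even concave rewards violate it, and we do not assume it. Methods for metric spaces (Kleinberg et al., 2008; Bubeck et al., 2008) apply to our model, but their bounds are exponential in $d$ for all $k$ and $\gamma$.

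For concave rewards on a convex body, Agarwal et al. (2011) obtained regret $\tilde O(\mathrm{poly}(d)\sqrt T)$. More recent bounds are $\tilde O(d^{3/2}\sqrt T)$ (Fokkema et al., 2024; Bakhtiari et al., 2026) and $\Omega(d^{4/3}\sqrt T)$ (Rajaraman & Han, 2026). Lee & Valiant (2016) minimize star-convex functions on $\mathbb R^d$ from their values. Criscitiello & Boumal (2023) study the cost of negative curvature on manifolds.

Products of trees are CAT(0) cube complexes, on which Goodwin et al. (2024) minimize convex functions one cube at a time. A vertex of our space can lie in $k^d$ cubes, and covering them by Euclidean pieces takes at least $(k/2)^d$ pieces. The base in our bound on the squared regret is at most $k/(2\sqrt{k-1})$, about $1.06$ for $k=3$, without convexity and with noise.

Several techniques are borrowed.

- Hiding an optimum behind a large deviation is standard for submodular oracles (Svitkina & Fleischer, 2011).
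- Querying a weighted center is used for search in graphs (Emamjomeh-Zadeh et al., 2016). The obstacle here is that barycenters stick to branch points (Hotz et al., 2013).
- Weakening correlations by revealing random coordinates appears in Montanari (2008) and Raghavendra & Tan (2012). We combine it with the martingale bound of Neyman (2013).
- Minimizing under successively smaller perturbations follows Ekeland (1974) and Borwein & Preiss (1987), and is related to lexicographic differentiation (Nesterov, 2005).
- The passage from information to minimax regret is that of Russo & Van Roy (2016) and Bubeck et al. (2015).

## 3. Products of Trees: Examples and Assumptions

Consider a firm that designs an offer with $d$ features for several groups of customers. Each group has an ideal value for each feature, and the reward is set by the least satisfied group. Such a reward has kinks, and improving it may require changing many features together.

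Let $\mathcal G_1,\dots,\mathcal G_d$ be finite trees, each with between $2$ and $m$ vertices. Edges are continuous intervals of unit length. Let $k_i$ be the maximal degree of $\mathcal G_i$, and let $k=\max\{2,k_1,\dots,k_d\}$. The set of arms is $\mathcal X=\prod_i\mathcal G_i$, with distance $|x-y|=\sum_i|x_i-y_i|$, where $|x_i-y_i|$ is path length. Its diameter is $\ell\ge d$.

For $s\in[0,1]$, let $[x,y]_s$ be the arm reached by moving every $x_i$ a fraction $s$ of the way to $y_i$. These arms form the *segment* from $x$ to $y$. Tree metrics are convex (Bridson & Haefliger, 1999, II.2.2), so
$$\big|[x,y]_s-[x',y']_s\big|\le(1-s)|x-x'|+s|y-y'|.\tag{1}$$

**Assumption 3.1** (Unimodality with a strong maximum). The expected reward $\bar r:\mathcal X\to[0,1]$ is $C_H$-Lipschitz, and there is an arm $x^*$ such that
$$\bar r([x,x^*]_s)\ge\bar r(x)+C_L\,s\,|x-x^*|\qquad\text{for all }x\text{ and }s.$$

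The constants $C_H\ge C_L>0$ are known, and $\gamma=C_L/C_H$. Since rewards lie in $[0,1]$, we have $C_L\le2$.

*Remark 1.* For $d=1$ this is unimodality along every path, with two-sided slope bounds like those of Yu & Mannor (2011). We require the lower slope all the way to the peak.

### 3.1. The Regret and Its Exponent

At time $t$ the agent plays $x_t$ and receives an independent reward in $[0,1]$ with mean $\bar r(x_t)$. The horizon $T$ is known. The regret is $L_T=\sum_{t\le T}(\bar r(x^*)-\mathbb E\bar r(x_t))$, and $L_T^*$ is its minimax value under Assumption 3.1.

Let $\mathrm{KL}$ denote relative entropy, and $\mathrm{kl}$ its Bernoulli case. Define
$$\theta=\frac{1-\gamma}2,\qquad I(k,\theta)=\begin{cases}\mathrm{kl}(\theta,1/k)&\text{if }k\theta>1,\\0&\text{otherwise,}\end{cases}\qquad\mathcal I=\sum_{i=1}^dI(k_i,\theta).$$
The letter $C$ denotes universal constants.

### 3.2. Slopes on Boxes

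An isometry $h$ from an edge onto a real interval extends to the whole tree: add distance beyond the upper endpoint, and subtract it beyond the lower one. We call the extension a *coordinate* of that edge. It is $1$-Lipschitz. For $u$ in the edge and any $y$, we have $|h(y)-h(u)|=|y-u|$. If $u$ is interior, $[u,y]_s$ has initial velocity $h(y)-h(u)$.

A *direction* at a point $c$ of a tree is a component of the tree with $c$ removed. For a direction $o$, let $h_{c,o}(y)$ equal $|y-c|$ if $y\in o$, and $-|y-c|$ otherwise. This is a coordinate of the edge along which $o$ starts.

A *box* $Q$ of side $\tau$ is a product of closed intervals of length $\tau$, each contained in an edge with a coordinate $h_i$. For Lipschitz $f$, let $D_if(Q)$ be the mean of $\partial f/\partial h_i$ over $Q$. It equals the difference of the means of $f$ on two opposite faces, divided by $\tau$.

We say that $f$ is *$\zeta$-descending toward $y$* if it is $1$-Lipschitz and
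$$f([x,y]_s)\le f(x)-s(\gamma|x-y|-\zeta)\qquad\text{for all }x\text{ and }s.$$
This property is preserved by averaging. The loss $-\bar r/C_H$ is $0$-descending toward $x^*$.

**Lemma 3.2.** *Let $f$ be $\zeta$-descending toward $y$, and let $b$ lie in a box $Q$ of side $\tau$. Then*
$$\sum_i\big(h_i(y_i)-h_i(b_i)\big)D_if(Q)\le-\gamma|b-y|+\zeta+2d\tau.$$

*Proof.* At almost every $x\in Q$, the function $f$ is differentiable, $|\partial_if(x)|\le1$, and $\sum_i(h_i(y_i)-h_i(x_i))\partial_if(x)\le-\gamma|x-y|+\zeta$. Use $|x-b|\le d\tau$ on both sides and average over $Q$. ∎

## 4. The Polynomial Phase

In this section, $\mu=\gamma-(1-2/k)$ is positive and $f=-\bar r/C_H$. Algorithm 1 halves its bound on the distance to $x^*$ in each phase. It keeps a separate distribution $p_i$ for each feature. The *barycenter* of $p_i$ is the point $b$ that minimizes $\sum_yp_i(y)|b-y|^2$.

**Algorithm 1** (Barycenter Search)

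Set $N=m\lceil64\ell/\mu\rceil$, $n=\lceil2^{13}d^2\mu^{-2}\log N\rceil$ and $R=\ell$. Pick any arm $z$. Repeat the following phase.

1. Set $\tau=\mu R/(64\ell)$, $M=\lceil8\log(2T)/(C_H\tau\mu)^2\rceil$ and $\eta=R^{-1}\sqrt{\log N/(8n)}$. Let $p_i$ be uniform on a $\tau$-net, with at most $N$ points, of the ball of radius $R$ around $z_i$.
2. For $j=1,\dots,n$:
   - Let $b^j_i$ be the barycenter of $p_i$. Among the functions $h_{b_i^j,o}$, let $h_i$ have the largest mean under $p_i$. Take a box $Q\ni b^j$ of side $\tau$ in the corresponding edges.
   - Play $M$ uniformly random arms on each face of $Q$. Let $\hat D_i$ be the resulting estimate of $D_if(Q)$, clipped to $[-1,1]$.
   - Multiply $p_i$ by $e^{-\eta\phi_{ij}}$ and normalize, where $\phi_{ij}=\hat D_ih_i+(1-2/k)|h_i|$.
3. Replace $z$ by a minimizer of $\sum_j|b^j-z|$, and halve $R$.

**Theorem 4.1** (Polynomial phase). *Suppose that Assumption 3.1 holds and $\mu>0$. Algorithm 1 uses $\mathrm{poly}(d,m,1/\mu)$ arithmetic operations per round, and*
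$$L_T\le C\,d^{3/2}\ell\mu^{-3}\sqrt{T\log(2T)\log(m\ell/\mu)}.$$

*Proof.* All computations are done feature by feature, which gives the first claim. By Hoeffding's inequality, with probability at least $1-1/T$ every completed estimate has error at most $\mu/2$. We work on this event.

Consider a phase that starts with $|z-x^*|\le R$. Let $w_o$ be the contribution of direction $o$ to the mean distance $w=\sum_yp_i(y)|y-b_i^j|$. The mean of $h_{b_i^j,o}$ is $2w_o-w$, and it is nonpositive by optimality of the barycenter. The largest $w_o$ is at least $w/k$. Hence $|\mathbb E_{p_i}h_i|\le(1-2/k)w$, and so $\mathbb E_{p_i}\phi_{ij}\ge0$.

Choose net points $y_i$ with $|y-x^*|\le d\tau$. Each $\phi_{ij}$ is $2$-Lipschitz, so Lemma 3.2 gives
$$\sum_i\phi_{ij}(y_i)\le-\tfrac\mu2|b^j-x^*|+4d\tau.$$
On the net, $|\phi_{ij}|\le4R$. The regret of exponential weights after any $n'\le n$ iterations is therefore at most $8R\sqrt{n\log N/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Summing over the features,
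$$\sum_{j\le n'}|b^j-x^*|\le\frac2\mu\Big(4dn\tau+8dR\sqrt{n\log N/2}\Big)\le\frac{nR}4.$$
By the triangle inequality, the new $z$ is within $R/2$ of $x^*$.

An unfinished iteration has $|b^j-x^*|\le2dR\le nR/4$. Thus the regret of any phase is at most $C_HR$ times its full length $2dnM$. This length lies between $A/(C_HR)^2$ and $2A/(C_HR)^2$, where $A=2^{16}dn\ell^2\mu^{-4}\log(2T)$.

If the last phase has radius $R$ and is not the first, then $T\ge A/(2C_HR)^2$, and the total regret is at most $4A/(C_HR)\le8\sqrt{AT}$. If it is the first, the regret is at most $C_H\ell T\le\sqrt{2AT}$. ∎

*Remark 2.* On the cube $[0,1]^d$ we have $k=2$, so every $\gamma>0$ is in the polynomial phase. We have not optimized the polynomial.

## 5. The Minimax Regret on Products of Trees

We now state the main results. Let $\mathcal E=(d^{2/3}+\gamma^{-2})\log^2(2dk/\gamma)$.

**Theorem 5.1** (Lower bound). *Suppose that $C_H\ell\le1/4$ and $\mathcal I\ge\log2$. Then*
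$$L_T^*\ge\min\Big\{\frac{C_LT}4,\ \frac\gamma{56}\,e^{\mathcal I/2}\sqrt T\Big\}.$$
*This holds even if $\bar r$ is known to be concave along every segment.*

**Theorem 5.2** (Upper bound). *For every product of trees and all $C_H\ge C_L>0$,*
$$L_T^*\le\ell\,e^{\mathcal I/2+C\mathcal E}\sqrt T\log^{3/2}(mT).$$

Together with Theorem 4.1, these give the following.

**Corollary 5.3** (Phase transition). *Fix $\gamma$ and a tree $\mathcal G$ of maximal degree $k\ge2$. Let $\mathcal X=\mathcal G^d$ and $C_H=1/(4\ell)$.*

- *If $\gamma>1-2/k$, then $L_T^*\le\mathrm{poly}(d)\sqrt{T\log(2T)}$.*
- *If $\gamma<1-2/k$, then for horizons with $T\ge e^{dI(k,\theta)}$ and $\log\log T=o(d)$,*
$$\lim_{d\to\infty}\frac1d\log\frac{L_T^*}{\sqrt T}=\frac12\,\mathrm{kl}\Big(\frac{1-\gamma}2,\frac1k\Big).$$

The lower bound hides the optimum from every arm that guesses at most a share $\theta$ of its directions. The upper bound shows that guessing such a share is enough to learn something. It also shows that such a guess never costs much more than $e^{\mathcal I}$, however the features of the optimum are correlated.

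### 5.1. Hiding the Optimal Arm

*Proof of Theorem 5.1.* Let $c_i$ be a vertex of degree $k_i$. Put $\beta_i=\log\frac{\theta(k_i-1)}{1-\theta}$ if $k_i\theta>1$, and $\beta_i=0$ otherwise. Set
$$R=\min\Big\{1,\frac{e^{\mathcal I/2}}{14C_H\sqrt T}\Big\},\qquad a_i=\frac{R\beta_i}{\sum_j\beta_j}.$$
Independently for each $i$, place $y_i$ at distance $a_i$ from $c_i$ in a uniformly random direction. Let $P=\{\lambda\in[0,1]^d:\sum_i\lambda_ia_i\le\theta R\}$ and
$$F_y(x)=\max_{\lambda\in P}\sum_i\Big[(1-\lambda_i)|x_i-y_i|+\lambda_i\big(|x_i-c_i|+a_i\big)\Big].$$
This function is $1$-Lipschitz, and it is convex along segments by (1). We can write
$$F_y(x)=|x-y|+2\max_{\lambda\in P}\sum_i\lambda_iu_i,\qquad u_i=\tfrac12\big(|x_i-c_i|+a_i-|x_i-y_i|\big).$$
Here $0\le u_i\le a_i$ and $a_i-u_i\le|x_i-y_i|$. Moreover, $u_i=0$ unless $x_i$ and $y_i$ lie in the same direction from $c_i$.

We have $F_y(y)=2\theta R$. Taking all $\lambda_i=\theta$ gives $F_y(x)-F_y(y)\ge\gamma|x-y|$. By convexity, $\bar r_y=3/4-C_HF_y$ satisfies Assumption 3.1 with $x^*=y$. Its values lie in $[1/4,3/4]$. We use Bernoulli rewards.

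Say that $x$ *sees* $y$ if $\sum_{i:u_i>0}a_i>\theta R$, and let $F_0(x)=|x-c|+R$. Always $F_0-2R\le F_y\le F_0$. If $x$ does not see $y$, then $\lambda_i=\mathbf 1\{u_i>0\}$ is feasible. In that case $F_y(x)=F_0(x)$, and playing $x$ costs at least $C_H(R-2\theta R)=C_LR$. For fixed $x$, Chernoff's bound gives
$$\Pr(x\text{ sees }y)\le\prod_ie^{-\theta\beta_i}\Big(1-\frac1{k_i}+\frac{e^{\beta_i}}{k_i}\Big)=e^{-\mathcal I}.$$

Let $S$ count the rounds in which $x_t$ sees $y$. Let $\mathbb P$ be the joint law of $y$ and the history. Let $\mathbb P_0$ be this law when the mean reward is $3/4-C_HF_0$ instead. Then $\mathbb E_0S\le Te^{-\mathcal I}\le T/2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\tfrac{16}3(2C_HR)^2\,\mathbb E_0S\le\tfrac18.$$
Pinsker's inequality gives $\mathbb ES\le3T/4$. The regret, averaged over $y$, is thus at least $C_LRT/4$. ∎

### 5.2. Guessing One Direction

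The first two lemmas show that the uniform distribution is the worst case for a single feature. Throughout, $0<\vartheta\le1/2$. In this subsection, $k$ is any positive integer and $I=I(k,\vartheta)$.

**Lemma 5.4.** *Let $p$ be a distribution on $\{1,\dots,k\}$ and let $w\in\mathbb R_+^k$. There are a symbol $a$ with $p_a>0$ and a distribution $\pi$ such that*
$$\mathrm{KL}(\pi\|p)\le I\qquad\text{and}\qquad\pi_aw_a\ge\vartheta\sum_b\pi_bw_b.\tag{2}$$

*Proof.* If $\sum_bp_bw_b=0$ or $k\vartheta\le1$, then $\pi=p$ works for some $a$. If some $p_a\ge e^{-I}$, the point mass at $a$ works. Exclude these cases, and let $q_a=p_aw_a/\sum_bp_bw_b$.

For $0<u<e^{-I}$, define $z=z(u)\in(0,1)$ by
$$\mathrm{kl}(u/D,u)=I,\qquad D=u+z(1-u).$$
Multiply every $p_b$ with $b\ne a$ by $z(p_a)$ and normalize. The result has divergence $I$ from $p$. It satisfies (2) if $q_a\ge\varphi(z(p_a))$, where $\varphi(z)=\vartheta z/(1-\vartheta+\vartheta z)$ is increasing and concave. At $u=1/k$ we have $u/D=\vartheta$, and hence $\varphi(z(1/k))=1/k$.

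We claim that $z$ lies below its tangent at $1/k$. Then $\varphi(z(u))\le1/k+\kappa(u-1/k)$ for some $\kappa$, and the right side is nonnegative at $u=0$ by continuity. It follows that
$$\sum_{a:p_a>0}\varphi(z(p_a))\le1=\sum_{a:p_a>0}q_a,$$
so some $a$ works.

To prove the claim, let $L(z)=\int_0^1z^s\,ds=(1-z)/\log(1/z)$. This function is increasing and concave, $L(1)=1$, and $\sqrt z\le L<(1+z)/2$ on $(0,1)$. Differentiating $I=-\log D+z(1-u)D^{-1}\log z$ gives
$$z'=\frac{z-LD}{u(1-u)}=\frac Au-\frac B{1-u},\qquad A=z(1-L),\quad B=L-z.$$
We have $0<A\le B$, since $(1+z)L\ge2z$. At $u=1/k$, the inequality $u/D\le1/2$ gives $D\le2z/(1+z)$. Hence $z'(1/k)>0$.

Consider any point where $z'\ge0$. There $u\le1/2$ and $z'\le A/u$. Also
$$z''=-\frac A{u^2}-\frac B{(1-u)^2}+z'\Big[\frac{1-L-zL'}u+\frac{1-L'}{1-u}\Big].$$
Concavity gives $1\le L+(1-z)L'$, so $1-L'\le L$. The bracket is therefore at most $1/u$, and $z''<0$.

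Thus $z'$ can cross the positive level $z'(1/k)$ only downward. It is above that level to the left of $1/k$ and below it to the right, which proves the claim. ∎

**Lemma 5.5.** *For every $M\in\mathbb R_+^k$ there are a channel $W(o|a)$ on $\{1,\dots,k\}$ and a distribution $p$ such that*
$$\mathrm{KL}\big(W(\cdot|a)\,\|\,p\big)\le I\ \text{ for all }a,\qquad\sum_aM_aW(o|a)\big(\mathbf 1\{a=o\}-\vartheta\big)\ge0\ \text{ for all }o.$$

*Proof.* The pairs $(W,p)$ satisfying the first condition form a compact convex set. By the minimax theorem, it suffices to satisfy any given weighted sum of the remaining inequalities, with weights $w_o\ge0$.

Let $S_a$ be the set of $p$ for which some $\pi$ satisfies (2). It is closed. By Lemma 5.4, each $p$ lies in $S_a$ for some $a$ in its support. The lemma of Knaster et al. (1929) states that closed sets covering the simplex in this way have a common point $p$. Let $W(\cdot|a)$ be the $\pi$ that witnesses $p\in S_a$. By (2), each $M_a$ then has a nonnegative coefficient in the weighted sum. ∎

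### 5.3. Guessing All Directions

A guess about one feature changes the posterior of the others. We control this by guessing in $J$ random blocks. A *transcript* is an ordered partition $B_1,\dots,B_J$ of the features, with empty blocks allowed, together with a guess $O_i$ for each feature. Let $\Lambda=\log(2dk)$.

**Lemma 5.6.** *Let $Y$ take finitely many values. For each $i$, let $A_i(Y)$ lie in a set of at most $k_i$ symbols, and let $\rho_i(Y)\ge0$, with $\sum_i\rho_i\le\bar\rho$. There are a random transcript $\Omega$, jointly distributed with $Y$, and a law $\nu$ on transcripts with the following properties.*

*(a) Suppose that $\xi_i\in[0,2]$, and that for $i\in B_j$ it depends only on the first $j$ blocks and their guesses. Then*
$$\mathbb E\sum_i\xi_i\rho_i\big(\mathbf 1\{A_i=O_i\}-\vartheta\big)\ge-3\bar\rho\sqrt{\Lambda/J}.$$

*(b) For every $\delta>0$, with probability at least $1-\delta$,*
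$$\log\frac{\Pr(\Omega\mid Y)}{\nu(\Omega)}\le\sum_iI(k_i,\vartheta)+1+\Lambda\sqrt{2d/\delta}.$$

*Proof.* Assign each feature to a uniformly random block, independently of the other features and of $Y$. Process the blocks in order. For $i\in B_j$, let $M_a$ be the posterior mean of $\rho_i\mathbf 1\{A_i=a\}$ given the earlier blocks and their guesses. Select $(W_i,p_i)$ from Lemma 5.5 by a fixed rule. Draw $O_i\sim W_i(\cdot|A_i)$, conditionally independently within the block.

(a) Fix $i$ and suppose that $i\in B_j$. Let $M'_a$ be the same posterior mean after also observing $B_j$ and all its guesses except $O_i$. Given this information, $\xi_i$ is a function of $O_i$. The conditional mean of the $i$-th term is
$$\sum_o\xi_i(o)\sum_aM'_aW_i(o|a)\big(\mathbf 1\{a=o\}-\vartheta\big)\ge-2\sum_a|M'_a-M_a|.$$

Now run the whole procedure with feature $i$ omitted. The posterior means of $\rho_i\mathbf 1\{A_i=a\}$ after each block form a martingale $N_0,\dots,N_J$ in $[0,\bar\rho]$. Conditionally on $i\in B_j$, the pair $(M_a,M'_a)$ has the law of $(N_{j-1},N_j)$. Therefore
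$$\mathbb E|M'_a-M_a|=\frac1J\sum_j\mathbb E|N_j-N_{j-1}|.$$
This vanishes if $N_0=0$. Otherwise, apply Pinsker's inequality to the densities $N_j/N_0$ and $N_{j-1}/N_0$. Their divergences telescope, giving
$$\sum_j\Big(\frac{\mathbb E|N_j-N_{j-1}|}{N_0}\Big)^2\le2\,\mathbb E\Big[\frac{N_J}{N_0}\log\frac{N_J}{N_0}\Big]\le2\log\frac{\bar\rho}{N_0}.$$
Write $t_{ia}=N_0/\bar\rho$. There are at most $dk$ such numbers, and their sum is at most $1$. Two uses of Cauchy–Schwarz give
$$\sum_{i,a}\mathbb E|M'_a-M_a|\le\bar\rho\sqrt{2/J}\sum_{i,a}t_{ia}\sqrt{\log(1/t_{ia})}\le\bar\rho\sqrt{2\log(dk+1)/J}.$$
This proves (a).

(b) Let $p'_i$ mix $p_i$ with the uniform distribution, giving the latter weight $1/(2d)$. Define $\nu$ by the same procedure, but draw $O_i$ from $p'_i$. After a prefix that is impossible under the original law, continue arbitrarily.

The log-ratio is $\sum_iZ_i$, where $Z_i=\log(W_i(O_i|A_i)/p'_i(O_i))$. Condition on $Y$, the partition and the earlier guesses. Then $\mathbb EZ_i\le I(k_i,\vartheta)+1/d$. Since $Z_i\le\Lambda$ and $t\log^2t\le1$ on $(0,1]$, also $\mathbb EZ_i^2\le\Lambda^2+1\le2\Lambda^2$. Chebyshev's inequality for the centered martingale proves (b). ∎

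### 5.4. An Informative Arm

The next proposition says that no single function can be close, at every arm, to most of the plausible losses. Set
$$\epsilon=\tfrac1{14}\min\{\gamma,d^{-1/3}\}.$$

**Proposition 5.7.** *Let $g$ be $1$-Lipschitz with a global minimizer $x^0$, and let $0<R\le\ell$. Let $Y$ be a finitely valued random arm with $R\le|x^0-Y|\le2R$. For each value $y$, let $f_y$ be $\epsilon R$-descending toward $y$. Then some arm $x$ with $|x-x^0|\le R$ satisfies*
$$\mathbb E\big(f_Y(x)-g(x)\big)^2\ge R^2/\Psi,\qquad\Psi=\ell^2e^{\mathcal I+C\mathcal E}.$$

*Proof.* Set
$$\vartheta=\theta+7\epsilon,\quad J=\Big\lceil\frac{81\Lambda}{\epsilon^2}\Big\rceil,\quad\alpha=\frac{\epsilon^2}{44dJ},\quad\sigma_j=\alpha^j\frac{\epsilon R}{3\ell},\quad\tau=\sigma_{J+1}.$$
Then $\vartheta\le1/2$, $3\sigma_0\le\epsilon$ and $3d\sigma_0\le\epsilon R$.

If a vertex lies within $2\sigma_0$ of $x^0_i$, call it $c_i$. Otherwise let $c_i=x_i^0$, a point with two directions. Let $\rho_i=|c_i-Y_i|$, and let $A_i$ be the direction of $Y_i$ at $c_i$, chosen arbitrarily if $\rho_i=0$. The sum $\rho=\sum_i\rho_i$ lies in $[(1-\epsilon)R,3R]$.

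Take $\Omega$ and $\nu$ from Lemma 5.6 with $\bar\rho=3R$. (If $k_i=1$, replace it by $2$, which leaves $I(k_i,\vartheta)=0$.) The bound in part (a) is then at least $-\epsilon R$.

*Step 1: smoothing.* Root each tree at a vertex. Move each $x_i$ toward its root by an independent uniform amount in $[0,\tau]$, stopping at the root. Let $\tilde g(x)$ be the mean of $g$ at the resulting arm. Moving toward the root by a fixed amount is a $1$-Lipschitz map, so $\tilde g$ is $1$-Lipschitz. Also $|\tilde g-g|\le d\tau$.

If every $x_i$ is farther than $\tau$ from all vertices, the random arm is uniform on a box $Q(x)\ni x$. In that case $\partial_i\tilde g(x)=D_ig(Q(x))$.

*Step 2: from a transcript to an arm.* Start from $G_0=\tilde g$ and $x^0$. At stage $j=1,\dots,J$, call $i\in B_j$ *pushed* if $|x_i^{j-1}-c_i|\le\sigma_j$. For such $i$, put
$$h_i=h_{c_i,O_i},\qquad\psi_i(x_i)=\sigma_j^{-1}\big(2\sigma_j-h_i(x_i)\big)_+^2.$$
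Choose by a fixed rule a global minimizer $x^j$ of
$$G_j(x)=G_{j-1}(x)+\frac\epsilon J|x-x^{j-1}|+\sum_{i\in B_j\text{ pushed}}\psi_i(x_i).$$
Define $\xi_i=2\sigma_j^{-1}(2\sigma_j-h_i(x^j_i))_+$ for pushed $i\in B_j$, and $\xi_i=0$ for the other $i\in B_j$. These numbers depend only on the first $j$ blocks and their guesses. Let $X=x^J$.

The arm $x^{j-1}$ minimizes $G_{j-1}$ to within $2d\tau$, and each new penalty is at most $9\sigma_j$ there. Hence $|x^j-x^{j-1}|\le11dJ\sigma_j/\epsilon$. By the choice of $\alpha$,
$$\sum_{l>j}|x^l-x^{l-1}|\le\epsilon\sigma_j/2\qquad(0\le j\le J).\tag{3}$$
In particular, no vertex other than $c_i$ lies within $\sigma_0$ of any $x_i^j$.

For pushed $i\in B_j$, the function $G_j-\psi_i$ is $(1+\epsilon)$-Lipschitz in $x_i$. Increasing $h_i$ from $x_i^j$ lowers $\psi_i$ at rate $\xi_i$. Minimality thus forces $\xi_i\le1+\epsilon$, and so $h_i(x_i^j)\ge\sigma_j$.

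By (3), every $X_i$ is then at least $\sigma_J/2>\tau$ from $c_i$ if it was pushed, and it lies in direction $O_i$. A feature that was not pushed may still move toward $c_i$ during its own stage. We prevent this by repeating the stage as follows. If an unpushed $i\in B_j$ has $|x_i^j-c_i|\le\sigma_j$, declare it pushed, add $\psi_i$ to $G_j$, and minimize again, keeping the same distance term. This ends after at most $d$ repetitions. We define $x^j$ and the $\xi_i$ from the final minimizer.

Each added penalty is at most $9\sigma_j$ at the current minimizer, so it raises the minimum by at most $9\sigma_j$. The final minimum is thus at most $G_{j-1}(x^{j-1})+9d\sigma_j$, and (3) and the bound $\xi_i\le1+\epsilon$ remain valid. So does the dependence on the first $j$ blocks only. Now $|x_i^j-c_i|\ge\sigma_j$ for every $i\in B_j$. By (3), every $X_i$ is farther than $\tau$ from all vertices.

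Let $Q=Q(X)$. For unpushed $i$, let $h_i$ be any coordinate of the edge containing $X_i$. For pushed $i$, (3) shows that the derivative of $\psi_i$ at $X_i$ is within $\epsilon$ of $-\xi_i$. The distance terms in $G_J$ have total Lipschitz constant $\epsilon$. Since $X$ minimizes $G_J$,
$$|D_ig(Q)-\xi_i|\le2\epsilon\qquad\text{for all }i.\tag{4}$$

*Step 3: $g$ descends too slowly.* Put $v_i=h_i(Y_i)-h_i(X_i)$, so that $\sum_i|v_i|=|X-Y|\le(2+\epsilon)R$. Define
$$Z=\gamma|X-Y|+\sum_iv_iD_ig(Q)\le5R.$$
By (4), $Z\ge(\gamma-2\epsilon)|X-Y|+\sum_i\xi_iv_i$. For pushed $i$,
$$v_i=2\rho_i\big(\mathbf 1\{A_i=O_i\}-\vartheta\big)-(\gamma-14\epsilon)\rho_i-|X_i-c_i|.$$
Using $|X-c|\le3d\sigma_0\le\epsilon R$ and $0\le\xi_i\le1+\epsilon$, we obtain
$$Z\ge11\epsilon\rho-3\epsilon R+2\sum_i\xi_i\rho_i\big(\mathbf 1\{A_i=O_i\}-\vartheta\big).$$
Lemma 5.6(a) and $\rho\ge13R/14$ give $\mathbb EZ\ge5\epsilon R$. Hence $\Pr(Z\ge3\epsilon R)\ge2\epsilon/5$.

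Lemma 3.2 gives $\gamma|X-Y|+\sum_iv_iD_if_Y(Q)\le2\epsilon R$. So $Z\ge3\epsilon R$ implies the event
$$\mathcal B=\Big\{\max_i|D_i(g-f_Y)(Q)|\ge\epsilon/3\Big\}.$$

*Step 4: removing the dependence on $Y$.* The box $Q$ is a function of the transcript alone. Apply Lemma 5.6(b) with $\delta=\epsilon/5$. If the transcript is instead drawn from $\nu$, independently of $Y$, then $\mathcal B$ has probability at least $(\epsilon/5)e^{-H}$, where
$$H=\sum_iI(k_i,\vartheta)+1+\Lambda\sqrt{10d/\epsilon}.$$
Let $V$ be the maximum of $\mathbb E(f_Y(x)-g(x))^2$ over the ball $|x-x^0|\le R$. This ball contains $Q$. For a fixed box, the formula in terms of faces gives $\mathbb E(D_i(g-f_Y)(Q))^2\le4V/\tau^2$. By Markov's inequality, the same probability is at most $36dV/(\epsilon\tau)^2$. Therefore
$$V\ge\frac{\epsilon^5\alpha^{2J+2}e^{-H}}{1620\,d\,\ell^2}\,R^2.$$

The derivative of $I(k_i,\cdot)$ on $[0,1/2]$ is at most $\log k$. Thus $\sum_iI(k_i,\vartheta)\le\mathcal I+7\epsilon d\log k$. Finally, each of $\epsilon d\log k$, $\Lambda\sqrt{d/\epsilon}$, $J\log(1/\alpha)$ and $\log(d/\epsilon)$ is at most $C\mathcal E$. ∎

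## 6. Regret and Change-points

Let $\bar r_1,\dots,\bar r_T$ be fixed in advance, each satisfying Assumption 3.1, with optimal arms $x_t^*$. Let $K$ be the number of maximal time intervals on which $x_t^*$ is constant. The rewards may vary freely within these intervals. The non-stationary regret is $L_T^{\mathrm C}=\sum_t(\bar r_t(x_t^*)-\mathbb E\bar r_t(x_t))$.

**Theorem 6.1** (Change-points). *For every $K_0\ge1$ there is a policy such that, for every sequence as above,*
$$L_T^{\mathrm C}\le\ell\,e^{\mathcal I/2+C\mathcal E}\Big(\sqrt{K_0}+\frac K{\sqrt{K_0}}\Big)\sqrt T\log^{3/2}(mT).$$

Theorem 5.2 is the case $K=K_0=1$.

*Proof.* The agent can turn each reward into a Bernoulli reward with the same mean, so we assume Bernoulli rewards. We first bound the average regret under a finitely supported prior on sequences.

Put $R_0=\gamma/T$. Let $\mathcal N$ be an $(\epsilon R_0/2)$-net of $\mathcal X$ with $\log|\mathcal N|\le Cd\log(mdT/\gamma)$. Let $Y_t$ be the point of $\mathcal N$ nearest to $x_t^*$, with ties broken by a fixed rule. By (1), the loss $f=-\bar r_t/C_H$ is $\epsilon R_0$-descending toward $Y_t$.

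Condition on the history before round $t$. Let $g=\mathbb Ef$ and $f_y=\mathbb E[f\mid Y_t=y]$. Each $f_y$ is $\epsilon R_0$-descending toward $y$. Let $x^0$ minimize $g$, and put $\Delta=\mathbb E|x^0-Y_t|$. Playing $x$ has expected regret at most $C_H(\Delta+R_0+|x-x^0|)$.

If $\Delta\le2R_0$, play $x^0$. The regret is at most $3C_HR_0\le6/T$.

Otherwise, consider the shells $R\le|x^0-Y_t|<2R$ with $R=2^jR_0\le\ell$. There are at most $n=1+\log_2(\ell/R_0)$ of them. One has probability $w$ satisfying
$$\Delta/(4n)\le wR\le\Delta.$$
Apply Proposition 5.7 to $Y_t$ conditioned on this shell. It gives an arm $x$ with $|x-x^0|\le R$ and $\mathbb E(f_{Y_t}(x)-g(x))^2\ge wR^2/\Psi$. Play $x$ with probability $w$, and $x^0$ otherwise. The expected regret is at most $3C_H\Delta$.

By Pinsker's inequality, the conditional mutual information $\iota_t$ between $Y_t$ and the arm and reward of this round satisfies
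$$\iota_t\ge\frac{2C_H^2w^2R^2}\Psi\ge\frac{C_H^2\Delta^2}{8n^2\Psi}.$$
In both cases, the regret of the round is at most $6/T+9n\sqrt{\Psi\iota_t}$.

By the chain rule, $\sum_t\mathbb E\iota_t$ is at most the entropy of $(Y_1,\dots,Y_T)$. Listing the length and the net point of each of the $K$ intervals is a prefix-free description, so this entropy is at most $\mathbb E[K]\log(T|\mathcal N|)$. By Cauchy–Schwarz, the average regret is at most
$$6+9n\sqrt{\Psi T\,\mathbb E[K]\log(T|\mathcal N|)}\le\mathbb E\,U(K),$$
where
$$U(K)=6+9n\sqrt{\Psi T\log(T|\mathcal N|)}\,\big(\sqrt{K_0}+K/\sqrt{K_0}\big).$$

It remains to remove the prior. Fix a finite set of sequences. The vectors of values $L_T^{\mathrm C}-U(K)$ attained by randomized policies form a convex set. For every prior, some vector has a nonpositive average. By the separating hyperplane theorem, some policy has all entries at most $1$.

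Changing each $\bar r_t$ uniformly by at most $\delta$ changes any policy's regret by at most $3T^2\delta$, as one sees by coupling the rewards. By the Arzelà–Ascoli theorem, the sequences with each given $K$ have a finite net of radius $1/(3T^2)$. Taking the union of these nets gives a policy with $L_T^{\mathrm C}\le U(K)+2$ on every sequence. The remaining factors that depend on $d$ and $\gamma$ are absorbed in $e^{C\mathcal E}$. ∎

*Remark 3.* With $K_0=1$, the policy does not know the number of changes, and the bound is linear in $K$, as in Yu & Mannor (2011). With $K_0=K$, the leading factor is $e^{\mathcal I/2}\sqrt{KT}$. This factor is necessary. Under the hypotheses of Theorem 5.1, concatenating $K$ independent hard instances forces regret at least
$$K\min\Big\{\frac{C_L}4\lfloor T/K\rfloor,\ \frac\gamma{56}e^{\mathcal I/2}\sqrt{\lfloor T/K\rfloor}\Big\}.$$

## 7. Discussion

On a product of trees, exponential regret arises exactly when the features branch too much for the slope. Its rate is a sum of one explicit term per feature, and it is the same for concave and for merely unimodal rewards.

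Some questions remain. The policy of Theorem 5.2 comes from minimax duality, and we give an explicit algorithm only in the polynomial phase. For fixed $\gamma$ and $k$, our bounds differ by $\exp(\tilde O(d^{2/3}))$, apart from the diameter and logarithms. At the threshold $\gamma=1-2/k$ we therefore know that the regret is subexponential in $d$, but not whether it is polynomial. The exponent for general CAT(0) cube complexes is also open.
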